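# RATE OF CONVERGENCE OF THE DUAL SPLITTING METHOD FOR NETWORK EQUILIBRIUM PROBLEMS WITH ONE, TWO AND THREE DESTINATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Konnov's dual splitting method for multicommodity network equilibrium with elastic demand. The arc cost mapping is assumed continuous and strongly monotone, and the negative demand mapping Lipschitz continuous and strongly monotone. We show that the method converges linearly and that the number of destinations governs its worst-case speed. Fix the moduli, the stepsize bounds and a degree bound of at least eight. On networks with $n$ nodes, halving the distance to the equilibrium destination flows then takes, in the worst case, $\Theta(1)$ iterations for one destination, $\Theta(n^2)$ for two, and $2^{\Theta(n)}$ for any fixed larger number. The exponential growth occurs on planar networks with a unique equilibrium and persists under perturbations of the data up to a small multiple of $n^{-2}$. For any prescribed admissible stepsizes, it also occurs from the zero flow, with affine data having unit slopes and polynomially bounded integer intercepts.

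*2020 Mathematics Subject Classification.* 90C33, 90B20, 65K15.

*Key words and phrases.* Network equilibrium, splitting method, linear convergence, error bound, lower bound.

## 1. Introduction

Let a transportation network have a set $N$ of $n$ nodes, a set $A$ of $m\ge1$ arcs without loops, and a set $D\subseteq N$ of $K$ destinations. Let $B$ be its incidence matrix, with $+1$ at the tail and $-1$ at the head of each arc. A *flow* is a collection $x=(x^l)_{l\in D}$, where $x^l\in R^A$ is the traffic bound for $l$. Its *total flow* is $f(x)=\sum_l x^l$, and we write $Bx=(Bx^l)_{l\in D}$. The vector $t^l\in R^N$ lists the costs of reaching $l$, and $t=(t^l)_{l\in D}$.

Given an arc cost mapping $c$ and a demand mapping $d=(d^l)_{l\in D}$, the *network equilibrium problem* is to find $(x,t)$ such that, for all $l\in D$,

$$x^l\ge0,\qquad c(f(x))-B^Tt^l\ge0,\qquad \langle x^l,c(f(x))-B^Tt^l\rangle=0, \tag{1}$$

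$$t^l\ge0,\qquad Bx^l-d^l(t)\ge0,\qquad \langle t^l,Bx^l-d^l(t)\rangle=0. \tag{2}$$

A negative value of $d^l_l$ allows the node $l$ to absorb its traffic.

Konnov [1, Section 5] treats $t$ as the primal and $x$ as the dual variable and applies forward-backward splitting [2, 3] to the dual problem. His Algorithm 1 converges for solvable problems with continuous data, provided that $c$ is monotone and $-d$ is strongly monotone. No rate is given there.

We ask how the speed of this method depends on the network when $c$ is strongly monotone as well. This assumption need not make the dual problem strongly monotone, since $c$ does not react to an exchange of traffic between destinations. The answer has three cases. For fixed moduli, stepsize bounds and degree bound $\Delta\ge8$, the worst-case number of iterations needed to halve the distance to the set of equilibrium flows is

$$\Theta(1)\ \text{ for }K=1,\qquad \Theta(n^2)\ \text{ for }K=2,\qquad 2^{\Theta(n)}\ \text{ for each fixed }K\ge3$$

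(Theorem 6.1). The exponential example is a planar strip, four nodes wide, with destinations at three of its corners.

Linear convergence in traffic assignment without strong monotonicity in the iterated variables goes back to Bertsekas and Gafni [4]. General results of this kind [5, 6] rest on error bounds of Hoffman's type [7], whose constants are left unevaluated. Another splitting method for a multicommodity model is given in [8]. For linear programs, explicit rates of first-order methods have been derived from total unimodularity [9] and from circuit imbalances [10]. Our upper estimate uses the same tools, in particular the proximity argument surveyed in [11].

The closest precedents for the jump at $K=3$ are the reductions of linear programming to two-commodity flows with capacities [12, 13] and to three-way transportation problems with three layers [14]; see also [15] for linear equations. A third destination can play the part of unused capacity, and we owe this idea to those works. An equilibrium example has to meet a further requirement, since all destinations must use shortest routes for one common cost vector. We meet it with a planar network on which the equilibrium is unique, and we bound the iterates of the method itself. The construction uses sums along lines of three directions, in analogy with the instability of discrete tomography [16]. To our knowledge, neither the three orders above nor such an example have been obtained before.

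## 2. Dual Splitting Method

The norm $\|\cdot\|$ is Euclidean, and $[\cdot]_+$ denotes the componentwise positive part. The following assumptions are in force throughout.

**(A1)** *The mapping $c:R^A_+\to R^A$ is continuous and strongly monotone with modulus $\sigma>0$.*

**(A2)** *The mapping $-d:R^{D\times N}_+\to R^{D\times N}$ is strongly monotone with modulus $\tau>0$ and Lipschitz continuous with constant $L$.*

Neither mapping needs to be separable or a gradient. Problem (1), (2) is the variational inequality on the nonnegative orthant for the mapping

$$\Psi(x,t)=\big((c(f(x))-B^Tt^l)_{l\in D},\ Bx-d(t)\big),$$

which satisfies

$$\langle\Psi(x,t)-\Psi(x',t'),(x,t)-(x',t')\rangle\ge\sigma\|f(x)-f(x')\|^2+\tau\|t-t'\|^2. \tag{3}$$

**Proposition 2.1.** *Problem (1), (2) is solvable. All its solutions have the same total flow $f^*$ and the same vector $t^*$, and the set of equilibrium flows is*

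$$X^*=\{x\ge0\mid f(x)=f^*,\ Bx\ge d(t^*)\}. \tag{4}$$

*Proof.* We have $\|x\|\le\|f(x)\|$ for $x\ge0$. By (3), the continuous mapping $\Psi$ is therefore coercive on the orthant, and a solution exists. The uniqueness of $f^*$ and $t^*$ also follows from (3). Hence every equilibrium flow lies in the set (4).

Define the reduced costs

$$r^*=(c(f^*)-B^Tt^{*,l})_{l\in D}\ge0.$$

For any $x$ in the set (4),

$$\langle r^*,x\rangle+\langle t^*,Bx-d(t^*)\rangle=\langle c(f^*),f^*\rangle-\langle t^*,d(t^*)\rangle.$$

Substituting an equilibrium flow shows that the right-hand side is zero. Both terms on the left are nonnegative, so both vanish, and $(x,t^*)$ solves (1), (2). □

We now recall the method of [1], writing $f^{(k)}=f(x^{(k)})$.

**Algorithm 1.** Start from a flow $x^{(0)}\ge0$. Given $x^{(k)}$, compute $t^{(k)}\ge0$ from

$$\langle Bx^{(k)}-d(t^{(k)}),t-t^{(k)}\rangle\ge0\quad\forall t\ge0. \tag{5}$$

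Then compute $x^{(k+1)}\ge0$ such that, for all $x\ge0$,

$$\langle c(f^{(k+1)}),f(x)-f^{(k+1)}\rangle-\langle t^{(k)},B(x-x^{(k+1)})\rangle+\frac1{\gamma_k}\langle x^{(k+1)}-x^{(k)},x-x^{(k+1)}\rangle\ge0. \tag{6}$$

Both auxiliary problems are strongly monotone and have unique solutions. We always use the stepsize rule of [1], written in the form

$$0<\gamma'\le\gamma_k\le2\theta^2\tau/\|B\|^2,\qquad 0<\theta<1. \tag{7}$$

Below, $C$ denotes positive constants that depend only on $\sigma,\tau,L,\gamma',\theta$ and may change from line to line.

The next inequality yields both the upper and the lower estimates.

**Lemma 2.1.** *Let $x^*\in X^*$, and let $\bar x=x^*+v\ge0$ with $f(v)=0$. Then*

$$\|x^{(k+1)}-\bar x\|^2\le\|x^{(k)}-\bar x\|^2-R_k-2\gamma_k\langle t^{(k)},Bv\rangle, \tag{8}$$

*where*

$$\begin{aligned}R_k={}&2\gamma_k\sigma\|f^{(k+1)}-f^*\|^2+2\gamma_k\langle r^*,x^{(k+1)}\rangle\\&+(1-\theta)\big(\|x^{(k+1)}-x^{(k)}\|^2+2\gamma_k\tau\|t^{(k)}-t^*\|^2\big).\end{aligned}$$

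*Proof.* Put $h=x^{(k+1)}-x^{(k)}$ and $g=t^{(k)}-t^*$. Taking $x=\bar x$ in (6) gives

$$\|x^{(k+1)}-\bar x\|^2\le\|x^{(k)}-\bar x\|^2-\|h\|^2-2\gamma_k\langle t^{(k)},Bv\rangle+2\gamma_kE,$$

where

$$E=\langle c(f^{(k+1)}),f^*-f^{(k+1)}\rangle+\langle t^{(k)},B(x^{(k+1)}-x^*)\rangle.$$

Since $\langle r^*,x^*\rangle=0$, assumption **(A1)** yields

$$E+\langle r^*,x^{(k+1)}\rangle\le-\sigma\|f^{(k+1)}-f^*\|^2+\langle g,B(x^{(k)}-x^*)\rangle+\langle g,Bh\rangle.$$

By (2), (5) and **(A2)**, we have $\langle g,B(x^{(k)}-x^*)\rangle\le-\tau\|g\|^2$. By (7),

$$2\gamma_k\langle g,Bh\rangle\le2\theta\sqrt{2\gamma_k\tau}\,\|g\|\|h\|\le\theta\big(\|h\|^2+2\gamma_k\tau\|g\|^2\big).$$

Combining these inequalities proves (8). □

Taking $v=0$ shows that $\|x^{(k)}-x^*\|$ is nonincreasing and that

$$\sum_{k\ge0}R_k\le\|x^{(0)}-x^*\|^2. \tag{9}$$

If $Bv$ is small, the iterates can move away from $\bar x$ only slowly.

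**Corollary 2.1.** *Under the assumptions of Lemma 2.1, for all $k\ge k_0\ge0$,*

$$\|x^{(k)}-\bar x\|^2\le\|x^{(k_0)}-\bar x\|^2+Ck\big(\|Bv\|^2+|\langle t^*,Bv\rangle|\big). \tag{10}$$

*Proof.* With $g=t^{(k)}-t^*$, we have

$$-2(1-\theta)\tau\|g\|^2-2\langle g,Bv\rangle\le\frac{\|Bv\|^2}{2(1-\theta)\tau}.$$

Also $\gamma_k\le\tau$, because $\|B\|^2\ge2$. Insert these bounds in (8) and sum over the iterations. □

## 3. Linear Convergence

Set

$$\kappa=1+(K-1)^{m+n}\sqrt{Km(Kn+4m)}. \tag{11}$$

Thus $\kappa=1$ for $K=1$ and $\kappa=O(m+n)$ for $K=2$.

A nonzero vector of a subspace is *elementary* if its support is minimal. We use two standard facts [17, 11]. Every vector of a subspace is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of that vector. Every elementary vector of the kernel of a matrix is proportional to a vector whose nonzero entries are, up to sign, minors of the matrix.

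**Proposition 3.1.** *For every flow $x\ge0$,*

$$\operatorname{dist}(x,X^*)^2\le\kappa^2\big(\|f(x)-f^*\|^2+\|[d(t^*)-Bx]_+\|^2\big). \tag{12}$$

*Proof.* Denote the expression in parentheses by $\delta^2$, with $\delta\ge0$. On each arc $a$, rescale the components of $x$ so that their sum becomes $f^*_a$. If they all vanish, assign $f^*_a$ to one destination. The resulting flow $x'\ge0$ satisfies

$$f(x')=f^*,\qquad\|x'-x\|\le\delta,\qquad\|x'-x\|_1=\|f(x)-f^*\|_1.$$

For $K=1$ we have $x'\in X^*$, so let $K\ge2$. The total shortage of $x'$ is

$$\rho=\|[d(t^*)-Bx']_+\|_1\le\|[d(t^*)-Bx]_+\|_1+2\|f(x)-f^*\|_1\le\sqrt{Kn+4m}\,\delta.$$

Consider the subspace $W=\{(z,Bz)\mid f(z)=0\}$. For a fixed $l_0\in D$, it consists of the solutions $(z,y)$ of

$$Bz^l-y^l=0\quad(l\ne l_0),\qquad\sum_lz^l=0,\qquad\sum_ly^l=0.$$

We estimate the minors of this system. The columns belonging to $l_0$ are unit vectors and can be removed by expansion. The first group of rows forms a totally unimodular matrix, and appending unit rows preserves this property. In the remaining columns, each of the other $m+n$ rows is a sum of at most $K-1$ unit rows. By multilinearity, every minor is an integer of absolute value at most $\chi=(K-1)^{m+n}$. Hence any two nonzero entries of an elementary vector of $W$ differ in absolute value by a factor of at most $\chi$.

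Take $x^*\in X^*$ and decompose $(x^*-x',B(x^*-x'))$ into elementary vectors $(z_p,y_p)$ with matching signs. Call an index $e=(l,i)$ *deficient* if $\rho_e=(d(t^*)-Bx')_e>0$. For such $e$, all $(y_p)_e$ are nonnegative and their sum is at least $\rho_e$. Choose $\lambda_{p,e}\in[0,1]$, equal to zero when $(y_p)_e=0$, such that

$$\sum_p\lambda_{p,e}(y_p)_e=\rho_e.$$

Let $\lambda_p$ be the largest $\lambda_{p,e}$ over the deficient indices, or zero if there are none. Put $x''=x'+\sum_p\lambda_pz_p$.

Each entry of $(x'',Bx'')$ lies between the corresponding entries for $x'$ and $x^*$, and every shortage has been removed. Therefore $x''\in X^*$ by (4). Moreover,

$$\|x''-x'\|_\infty\le\sum_e\sum_p\lambda_{p,e}\,\chi\,(y_p)_e=\chi\rho.$$

It follows that $\|x''-x\|\le\delta+\sqrt{Km}\,\chi\rho\le\kappa\delta$. □

**Theorem 3.1.** *Let* **(A1)**, **(A2)** *and (7) hold, and set*

$$\mu=\min\{2\sigma,\ 2(1-\theta)\tau/(5L^2)\}.$$

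*Then, for every starting flow and every $k$,*

$$\operatorname{dist}(x^{(k+1)},X^*)^2\le\big(1+\gamma_k\mu/\kappa^2\big)^{-1}\operatorname{dist}(x^{(k)},X^*)^2.$$

*In addition, $\|f^{(k+1)}-f^*\|+\|t^{(k)}-t^*\|\le C\operatorname{dist}(x^{(k)},X^*)$.*

*Proof.* Define $g$ and $h$ as in the proof of Lemma 2.1. From (5) we have $Bx^{(k)}\ge d(t^{(k)})$. Hence

$$\|[d(t^*)-Bx^{(k+1)}]_+\|^2\le\big(L\|g\|+\|B\|\|h\|\big)^2\le\Big(\frac{L^2}{2\gamma_k\tau}+\|B\|^2\Big)\big(2\gamma_k\tau\|g\|^2+\|h\|^2\big).$$

By (7) and $\tau\le L$, the first factor on the right is at most $5L^2/(2\gamma_k\tau)$. Thus (12) gives

$$R_k\ge\gamma_k\mu\kappa^{-2}\operatorname{dist}(x^{(k+1)},X^*)^2.$$

Both assertions now follow from (8), with $v=0$ and $x^*$ the point of $X^*$ nearest to $x^{(k)}$. □

## 4. Application to a Ring Network

We first describe how to prescribe an equilibrium. Suppose that every destination can be reached from every node, and give the arcs positive integer lengths $\ell_a$. Let $\pi^l_i$ be the distance from $i$ to $l$, and let

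$$S_l=\{a\in A\mid (B^T\pi^l)_a=\ell_a\}$$

be the set of arcs on shortest routes to $l$.

For each $a\in S_l$, send one unit of traffic to $l$ along a shortest route beginning with $a$. The resulting integer flow $x^\circ$ satisfies $1\le x^{\circ,l}_a\le m$ on $S_l$ and vanishes elsewhere. Put $M=Km+1$ and

$$f^\circ=f(x^\circ),\quad t^\circ=M\pi,\quad c^\circ=M\ell,\quad d^{\circ,l}_i=(Bx^{\circ,l})_i\ \ (i\ne l),\quad d^{\circ,l}_l=-M.$$

Note that $d^{\circ,l}_i\ge1$ and $t^{\circ,l}_i\ge M$ for $i\ne l$. Direct substitution shows that $(x^\circ,t^\circ)$ solves (1), (2) whenever

$$c(f^\circ)=c^\circ,\qquad d(t^\circ)=d^\circ. \tag{13}$$

For example, **(A1)**, **(A2)** and (13) hold for

$$c(f)=c^\circ+\sigma(f-f^\circ),\qquad d(t)=d^\circ-\tau(t-t^\circ). \tag{14}$$

Now take the directed ring with nodes $1,\dots,n$, where $n\ge4$. Its arcs $a_i=(i,i+1)$, with indices modulo $n$, have unit length, and its destinations are $n-1$ and $n$.

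**Theorem 4.1.** *On this ring, let* **(A1)**, **(A2)**, *(7) and (13) hold. Then $X^*=\{x^\circ\}$, and there is a starting flow with $\|x^{(0)}-x^\circ\|=1$ such that $\|x^{(k)}-x^\circ\|>1/2$ for all $k\le n^2/C$.*

*Proof.* Here $S_l$ is the path formed by all arcs except $a_l$. By Proposition 2.1 and complementarity, the $l$th component of an equilibrium flow is supported on this path and has a prescribed balance at each node other than $l$. It is therefore unique.

Define $z$ by

$$z^n_{a_i}=-z^{n-1}_{a_i}=\min\{i,n-1-i\}\qquad(1\le i\le n-2),$$

with zero entries on the other two arcs. Then $f(z)=0$, $\|Bz\|^2\le2n$ and $\|z\|^2\ge n^3/C$. Since each $z^l$ is supported on $S_l$,

$$\langle t^\circ,Bz\rangle=\langle c^\circ,f(z)\rangle=0. \tag{15}$$

Put $v=z/\|z\|$ and $x^{(0)}=x^\circ+v\ge0$. Inequality (10) gives $\|x^{(k)}-x^{(0)}\|^2\le Ck/n^2$, which proves the assertion. □

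## 5. Application to a Planar Network

Fix an integer $q\ge1$ and put $J=4q+2$. The network $\Gamma_q$ has the $n=12(q+1)$ nodes

$$(p,j),\qquad p\in\{0,1,2,3\},\quad 0\le j\le J,\quad j\not\equiv3\pmod4.$$

We call $p$ the column and $j$ the row. A row $j<J$ is followed by the row $j+h$, where $h=2$ if $j\equiv2\pmod4$ and $h=1$ otherwise. Let

$$I=\{1,5,\dots,4q+1\}\cup\{4q\}.$$

There are four kinds of arcs.

| Kind | Arc | Present when | Length |
|---|---|---|---|
| vertical | $(p,j)\to(p,j+h)$ | $p\in\{0,3\}$, or $p=1$ and $j\in I$ | $h$ |
| diagonal | $(p,j+h)\to(p+h,j)$ | $p+h\le3$ | $h$ |
| left | $(p+1,j)\to(p,j)$ | $p\le2$ | $1$ |
| right | $(p,j)\to(p+1,j)$ | $p\le2$ | $2$ |

Drawing each node at its coordinates shows that $\Gamma_q$ is planar. At most eight arcs meet at a node.

The destinations are the corners $(3,J)$, $(0,J)$ and $(0,0)$, which we number $1,2,3$. Consider the functions

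$$\pi^1=J-j+2(3-p),\qquad\pi^2=J-j+p,\qquad\pi^3=p+2j$$

and the arc sets

$$S_1=\{\text{vertical, diagonal, right}\},\quad S_2=\{\text{vertical, left}\},\quad S_3=\{\text{diagonal, left}\}.$$

Along an arc of $S_l$, the decrease of $\pi^l$ equals the length of the arc. Along any other arc, it falls short of the length by at least $3$. The function $\pi^l$ vanishes at destination $l$, and every other node has an outgoing arc in $S_l$. Thus $\pi^l$ and $S_l$ are exactly the distances and arc sets of Section 4. We define $x^\circ,f^\circ,t^\circ,c^\circ,d^\circ$ accordingly.

Let $V$ be the space of flows $v$, of arbitrary sign, such that each $v^l$ is supported on $S_l$. Put

$$\varepsilon(v)=\|f(v)\|_1+\|Bv\|_1.$$

**Lemma 5.1.** *(i) If $v\in V$ and $\varepsilon(v)=0$, then $v=0$.*

*(ii) There is an integer flow $z\in V$ with $f(z)=0$ that has both $2^q$ and $-2^q$ among its entries, while $Bz$ has exactly four nonzero entries, each equal to $\pm1$.*

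*(iii) For each $v\in V$ there is a number $\beta$ with $\|v-\beta z\|_\infty\le Cn\,\varepsilon(v)$.*

*Proof.* Add an auxiliary vertical arc $(1,0)\to(1,1)$ to the network and to $S_1$ and $S_2$. Let $\hat V\supset V$ be the corresponding space of flows.

For $v\in\hat V$ and any integer $j$, let $u_j,s_j,w_j$ be the values of $v^1$ on the vertical arcs covering the interval $[j,j+1]$ in the columns $0,1,3$, respectively. The value is zero if there is no such arc. Thus, for all integers $k$ and $j$,

$$u_{4k+2}=u_{4k+3},\qquad w_{4k+2}=w_{4k+3},\qquad s_j=0\ \text{ if }j\notin I\cup\{0\}. \tag{16}$$

(i) Suppose that $v\in\hat V$ and $\varepsilon(v)=0$. Then each $v^l$ is a circulation, $v^1=0$ on right arcs, and $v^2=-v^1$ on vertical arcs. The net flow of $v^2$ out of the set $\{(p,i)\mid i\le j\}$ is zero. So is the net flow of $v^1$ out of the set $\{(p,i)\mid p+i\le j\}$. These two balances read

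$$u_j+s_j+w_j=0,\qquad u_j+s_{j-1}+w_{j-3}=0. \tag{17}$$

Subtracting them shows that $s_j+w_j+w_{j-1}+w_{j-2}$ does not depend on $j$. This expression vanishes for $j<0$, so (17) is equivalent to

$$s_j=-(w_j+w_{j-1}+w_{j-2}),\qquad u_j=w_{j-1}+w_{j-2}. \tag{18}$$

Put $y_k=w_{4k}$. The relations $s_{4k+2}=s_{4k+3}=0$ and $w_{4k+2}=w_{4k+3}$ give

$$(w_{4k},w_{4k+1},w_{4k+2},w_{4k+3})=y_k\,(1,-2,1,1). \tag{19}$$

In particular, $y_k=0$ for $k<0$ and for $k\ge q$. Next, $s_{4k}=-(y_k+2y_{k-1})$, whence

$$y_0=-s_0,\qquad y_k=-2y_{k-1}\quad(0<k<q). \tag{20}$$

If $v\in V$, then $s_0=0$, so $v$ vanishes on all vertical arcs.

Each row is a path of left arcs, and each line $p+j=\mathrm{const}$ is a path of diagonal arcs. These paths have at most three arcs. The node balances along them now give $v^2=0$ and $v^1=0$, and hence $v^3=0$.

(ii) Take $y_k=(-2)^k$ for $0\le k<q$ and $y_k=0$ otherwise. Define $w,s,u$ by (19) and (18). These sequences vanish outside $0\le j<J$ and satisfy (16) and (17). They therefore define $\hat z^1$ on the vertical arcs, where we put $\hat z^2=-\hat z^1$.

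By (17), the net vertical inflow into each row and into each line $p+j=\mathrm{const}$ is zero. Hence $\hat z^2$ extends along the left arcs, and $\hat z^1$ along the diagonal arcs, to integer circulations. The circulation $\hat z^3=-\hat z^1-\hat z^2$ is supported on $S_3$. Thus $\hat z\in\hat V$ and $\varepsilon(\hat z)=0$.

On the auxiliary arc, $\hat z$ has the components $(-1,1,0)$, while $|w_{4q-3}|=2^q$. Deleting the auxiliary arc gives the required flow $z$.

(iii) Subtract from $v$ a multiple $\beta\hat z$ chosen so that the difference has $y_{q-1}=0$. This does not change $\varepsilon=\varepsilon(v)$. We repeat the argument of (i) for the difference.

The equations (17) now hold with errors of at most $\varepsilon$. Summing over $O(n)$ indices shows that (18) holds with errors of at most $Cn\varepsilon$, and so do (19) and (20). In particular, $|y_q|\le Cn\varepsilon$ and

$$|y_{k-1}|\le|y_k|/2+Cn\varepsilon\qquad(0<k<q).$$

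Since $y_{q-1}=0$, all entries on vertical arcs are bounded by $Cn\varepsilon$. The entries on right arcs are bounded by $\varepsilon$. The balances along the paths of at most three arcs then bound the remaining entries of the first two components by $Cn\varepsilon$. The bound on the total flow does the same for the third. □

From now on, $z$ is the flow of Lemma 5.1. It satisfies $\|Bz\|=2$, $\|z\|\ge2^q$ and (15). We measure the deviation of the data from (13) by

$$\eta=\|c(f^\circ)-c^\circ\|+\|d(t^\circ)-d^\circ\|.$$

**Lemma 5.2.** *If $\eta\le1/C$, then the problem on $\Gamma_q$ has a unique equilibrium flow $x^*$, and*

$$x^*=x^\circ+\beta^*z+e,\qquad e\in V,\quad\|e\|\le Cn^2\eta, \tag{21}$$

*for some number $\beta^*$. Moreover, if $v$ is a multiple of $z$ with $\|v\|\ge1/2$ and $\bar x=x^*+v\ge0$, then*

$$\|x^{(k)}-\bar x\|^2\le\|x^{(k_0)}-\bar x\|^2+Ck\,2^{-q}\|v\|^2\qquad(k\ge k_0). \tag{22}$$

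*Proof.* The pair $(x^\circ,t^\circ)$ is an equilibrium once $c$ and $d$ are shifted by constants so as to satisfy (13). Adding the variational inequalities of the original and the shifted problem and using (3), we obtain

$$\sigma\|f^*-f^\circ\|^2+\tau\|t^*-t^\circ\|^2\le\langle c^\circ-c(f^\circ),f^*-f^\circ\rangle+\langle d(t^\circ)-d^\circ,t^*-t^\circ\rangle. \tag{23}$$

Hence $\|f^*-f^\circ\|+\|t^*-t^\circ\|\le C\eta$, and we may suppose that this sum is at most $1$.

An arc $a\notin S_l$ belongs to some $S_{l'}$, and then

$$(B^Tt^{\circ,l'})_a-(B^Tt^{\circ,l})_a\ge3M.$$

Replacing $t^\circ$ by $t^*$ changes this difference by at most $2$. Therefore $r^{*,l}_a>r^{*,l'}_a\ge0$, and every equilibrium flow lies in $V$.

Also $t^{*,l}_i>0$ for $i\ne l$, so every equilibrium flow $x$ satisfies $(Bx^l)_i=d^l_i(t^*)$ at these nodes. The balance at $l$ is minus the sum of the others. Uniqueness now follows from Lemma 5.1(i). The same equations give $\varepsilon(x^*-x^\circ)\le C\sqrt n\,\eta$, and Lemma 5.1(iii) yields (21).

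Finally, $\|Bv\|\le2^{1-q}\|v\|$. By (15) and $\|v\|\ge1/2$,

$$|\langle t^*,Bv\rangle|=|\langle t^*-t^\circ,Bv\rangle|\le2^{2-q}\|v\|^2.$$

Thus (22) follows from (10). □

We can now show that the method is slow for all data near the reference data, including nonlinear and asymmetric ones.

**Theorem 5.1.** *On $\Gamma_q$, let* **(A1)**, **(A2)** *and (7) hold, and let $\eta\le1/(Cn^2)$. Then the equilibrium flow $x^*$ is unique, and there is a starting flow with $\|x^{(0)}-x^*\|\ge1/2$ such that*

$$\|x^{(k)}-x^*\|>\tfrac12\|x^{(0)}-x^*\|\qquad\text{for all }k\le2^q/C.$$

*Proof.* We may suppose that $\|e\|\le1/2$ in (21). Choose $\beta=\pm1/(2\|z\|)$ with $\beta\beta^*\le0$, and put

$$x^{(0)}=x^\circ+e+\beta z.$$

This flow is nonnegative, since $x^{\circ,l}\ge1$ on $S_l$. The vector $v=x^{(0)}-x^*$ is a multiple of $z$ with $\|v\|\ge1/2$. By (22) with $k_0=0$, we have $\|x^{(k)}-x^{(0)}\|<\|v\|/2$ for $k\le2^q/C$. The triangle inequality completes the proof. □

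The starting flow in Theorem 5.1 depends on the data. The next result concerns the method started from an empty network.

**Theorem 5.2.** *Let $q\ge C$, and prescribe stepsizes satisfying (7) on $\Gamma_q$ with $\tau=1$. Then there are mappings*

$$c_a(f)=\alpha_a+f_a,\qquad d^l_i(t)=b^l_i-t^l_i,$$

*with integers $\alpha_a>0$ and $b^l_i$ of absolute value at most $Cn^9$, for which the equilibrium flow $x^*$ is unique and the iterates starting from $x^{(0)}=0$ satisfy*

$$\|x^{(k)}-x^*\|\ge1\qquad\text{for all }k\le2^q/C.$$

*Proof.* Consider the family of data

$$c(f)=c^\circ+f-f^\circ,\qquad d(t)=d^\circ+t^\circ-t+\omega Bz, \tag{24}$$

for which $\eta=2|\omega|$. Let $x^{(k)}_\omega$ be the iterates starting from zero.

*Step 1. For $\omega=0$, the iterates soon come close to the line $x^\circ+Rz$.* By (9), $\sum_kR_k\le\|x^\circ\|^2\le Cn^3$. Hence, for small $\zeta>0$, some $k\le Cn^3/\zeta^2$ has $R_k\le\zeta^2$. For this $k$, the quantities

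$$\|f^{(k+1)}-f^\circ\|,\qquad\|t^{(k)}-t^\circ\|,\qquad\|x_0^{(k+1)}-x_0^{(k)}\|$$

are at most $C\zeta$. So is the sum of the entries of $x_0^{(k+1)}$ outside the sets $S_l$, since the reduced costs there are at least $3M$.

For small $\zeta$, the entries of $t^{(k)}$ with $i\ne l$ are positive. The corresponding entries of $Bx_0^{(k)}$ and $d(t^{(k)})$ therefore coincide. It follows that the orthogonal projection $v$ of $x_0^{(k+1)}-x^\circ$ onto $V$ satisfies $\varepsilon(v)\le C\sqrt n\,\zeta$.

Take $\zeta=1/(Cn^2)$ and apply Lemma 5.1(iii). We obtain an index $k_0\le Cn^7$ and a number $\beta$ such that

$$\|x_0^{(k_0)}-x^\circ-\beta z\|\le1/16. \tag{25}$$

*Step 2. Choice of $\omega$.* Let $t_\omega(x)$ solve (5) with $x$ in place of $x^{(k)}$. An iteration consists of the forward step $x\mapsto x+\gamma_kB^Tt_\omega(x)$, followed by a resolvent that does not depend on $\omega$. The resolvent is nonexpansive. So is the forward step, by (7) and the inequality

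$$\langle t_\omega(x)-t_\omega(x'),B(x-x')\rangle\le-\|t_\omega(x)-t_\omega(x')\|^2.$$

Strong monotonicity also gives $\|t_\omega(x)-t_0(x)\|\le2|\omega|$. By induction, $\|x^{(k)}_\omega-x^{(k)}_0\|\le Ck|\omega|$.

Take $\omega=\pm1/P$, where $P=\lceil Cn^7\rceil$ with a sufficiently large constant, and choose the sign so that $\omega\beta\le0$. Then Lemma 5.2 applies, and

$$\|x_\omega^{(k_0)}-x_0^{(k_0)}\|\le1/16,\qquad\|e\|\le1/16. \tag{26}$$

*Step 3. Location of the perturbed equilibrium.* By (23), (15) and $f(z)=0$,

$$\|f^*-f^\circ\|^2+\|t^*-t^\circ\|^2\le\omega\langle Bz,t^*\rangle=-\omega\langle r^*,z\rangle.$$

If the left-hand side were zero, Lemma 5.1(i) would give $x^*=x^\circ+\omega z$. For large $q$ this flow has a negative entry, because $2^q/P>m$. Hence $\omega\langle r^*,z\rangle<0$.

There is therefore an index at which $r^*$ is positive and $\omega z$ is negative. At this index $x^*$ vanishes and $x^\circ$ is at least $1$. From (21) and (26) we conclude that

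$$\omega\beta^*>0,\qquad|\beta^*|\,\|z\|\ge15/16. \tag{27}$$

*Step 4. The iterates stay away from the equilibrium.* Put

$$\bar x=\tfrac78(x^\circ+\beta z)+\tfrac18x^\circ+e.$$

By (25), every entry of $x^\circ+\beta z$ is at least $-1/16$. Together with (26), this gives $\bar x\ge0$.

The vector $v=\bar x-x^*=(\tfrac78\beta-\beta^*)z$ is a multiple of $z$, and $\beta\beta^*\le0$. By (25)–(27),

$$\|v\|\ge\tfrac{15}{16}+\tfrac78|\beta|\,\|z\|,\qquad\|x_\omega^{(k_0)}-\bar x\|\le\tfrac3{16}+\tfrac18|\beta|\,\|z\|\le\tfrac14\|v\|.$$

Now (22) gives $\|x^{(k)}_\omega-\bar x\|\le\|v\|/2$ for $k_0\le k\le2^q/C$. Hence $\|x^{(k)}_\omega-x^*\|\ge15/32$ for these $k$. The same bound holds for $k<k_0$, since the distance to $x^*$ is nonincreasing.

Finally, multiply all intercepts in (24) by $P\ge3$. This multiplies the equilibrium and all iterates by $P$. The new intercepts are $P(c^\circ-f^\circ)>0$ and $P(d^\circ+t^\circ)\pm Bz$. They are integers of absolute value at most $Cn^9$, since the entries of $t^\circ$ are $O(n^2)$. □

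**Remark 5.1.** The equilibrium on $\Gamma_q$ is itself exponentially sensitive to the demand. For $\omega=1/\|z\|$ and large $q$, the unique solution with data (24) is $(x^\circ+\omega z,t^\circ)$. Thus changing four demand intercepts by at most $2^{-q}$ moves the equilibrium flow by a unit distance, while all total flows and travel costs stay the same.

Consequently, the difficulty extends beyond Algorithm 1. Suppose that the output of any method is Lipschitz continuous in the demand intercepts and lies within $1/4$ of the equilibrium flow for both $\omega=0$ and $\omega=1/\|z\|$. Then its Lipschitz constant is at least $2^{q-2}$.

## 6. Worst-Case Number of Iterations

Fix $\sigma>0$, $0<\tau\le L$, an integer $\Delta\ge8$, and numbers $0<\gamma'\le\gamma''<\tau/\Delta$. Consider all problems satisfying **(A1)** and **(A2)** on networks with $K$ destinations, at most $n$ nodes, and at most $\Delta$ arcs meeting at a node. Let $T_K(n)$ be the least $k$ such that

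$$\operatorname{dist}(x^{(k)},X^*)\le\tfrac12\operatorname{dist}(x^{(0)},X^*)$$

for all these problems, all starting flows and all stepsizes in $[\gamma',\gamma'']$.

**Theorem 6.1.** *With these parameters fixed, as $n\to\infty$,*

$$T_1(n)=\Theta(1),\qquad T_2(n)=\Theta(n^2),\qquad T_K(n)=2^{\Theta(n)}\ \text{ for each fixed }K\ge3.$$

*Proof.* Since $\|B\|^2\le2\Delta$, rule (7) holds with $\theta^2=\gamma''\Delta/\tau$. By Theorem 3.1, $C\kappa^2$ iterations suffice. The three upper bounds follow from (11) and $m\le\Delta n/2$.

Clearly $T_1(n)\ge1$. The lower bounds for $K=2$ and $K=3$ follow from Theorems 4.1 and 5.1 with the data (14).

For $K>3$, take $\Gamma_q$ with the data (14) and declare $K-3$ further nodes to be destinations, with $d^l(t)=-\tau t^l$. Extending $(x^\circ,t^\circ)$ by zeros gives an equilibrium. It is unique, since the new destinations have the positive reduced costs $c^\circ$. Extend $z$ by zeros and start from $x^\circ+z/\|z\|$. By (10) and (15), halving the distance takes at least $4^q/C$ iterations. □

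Theorem 6.1 concerns the flows by destination. For moderate accuracy, the total flows and travel costs behave better. By (9), some $k\le C\operatorname{dist}(x^{(0)},X^*)^2/\delta^2$ has $\|f^{(k+1)}-f^*\|+\|t^{(k)}-t^*\|\le\delta$, whatever the number of destinations.

For high accuracy, the distinction between two and three destinations returns. If $K\le2$, Theorem 3.1 bounds the error in these quantities by a sequence that halves every $O(n^2)$ iterations. In the setting of Theorem 5.2, inequality (12) and the relation $Bx^{(k)}\ge d(t^{(k)})$ give

$$\|f^{(k)}-f^*\|+\|t^{(k)}-t^*\|\ge1/\kappa\ge2^{-Cn}\qquad\text{for all }k\le2^q/C.$$

With three destinations, therefore, Algorithm 1 can need exponentially many iterations to compute $O(n)$ digits of $(f^*,t^*)$. We have not determined the exact base of the exponential in Theorem 6.1 or its dependence on $K$.
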